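\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ds}{D_{\sigma}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Ps}{P^{\star}}

\title{\bf Maximum Multiscale Entropy for\\ Noisy and Non-Nested Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each scale of a system is a deterministic function of the preceding one, the distribution of maximum multiscale entropy is produced by one pass of a renormalization group procedure (Asadi--Abbe '20). This paper removes both the determinism and the nesting. For an arbitrary family of channels, and assuming only that the single-scale Gibbs distribution exists, the optimizer is shown to be the unique fixed point of a corrected renormalization pass. The passes converge geometrically, with a ratio that is independent of the alphabets and equals zero in the nested deterministic case. For finite alphabets we then determine when iteration can be avoided. If the family is laminar, one pass over a tree gives the optimizer. For every other family, and all but finitely many values of the microscopic temperature, the optimizer cannot be expressed by radicals, exponentials, logarithms and quadratures. We also show that Gaussian problems have Gaussian optimizers for all linear scales with Gaussian noise, and draw consequences for neural networks.
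\end{abstract}

\section{Introduction}

A coarse view of a system is often noisy, and two coarse views need not be comparable. An image may be blurred and corrupted by noise. A neural network may be examined through its first layers, its last layers, or a random subset of them. This paper studies distributions that keep several such views uncertain at once, subject to a constraint on the mean energy.

We model the views by channels $K_1,\dots,K_d$, where $K_1$ is the identity, and write $PK_i$ for the output distribution of $K_i$ when its input has distribution $P$. Given a prior $Q$, an energy $f$ and positive coefficients $\sigma_i$, the Lagrangian of the problem is
\begin{equation}\label{eq:F}
F(P)=\E_P[f(W)]+\sum_{i=1}^d\sigma_i D(PK_i\|QK_i).
\end{equation}
For $d=1$ the minimizer is the Gibbs distribution \cite{jaynes}. Asadi and Abbe \cite[Theorems 1 and 2]{AA} found the minimizer, and its counterpart for Shannon and differential entropy, when the output of each channel is a function of the output of the preceding one. Their procedure coarse-grains and renormalizes from the finest scale to the coarsest, and then returns through conditional distributions.

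That argument needs the conditional distributions of successive scales to be independent parameters of $P$. This fails as soon as a channel is noisy. It also fails for the regularizer
\[
\sigma_1D(P_{W_1W_2}\|Q_{W_1W_2})+\sigma_2D(P_{W_1}\|Q_{W_1})+\sigma_3D(P_{W_2}\|Q_{W_2}),
\]
which treats two layers symmetrically. Two questions follow: does renormalization still characterize the minimizer of \eqref{eq:F}, and for which scales can the minimizer be written down in finitely many steps? We answer the first in general and the second for all finite alphabets.

\subsection{Contributions of this paper}
\begin{enumerate}[(I)]
\item Theorem \ref{thm:general} characterizes the minimizer of \eqref{eq:F} for arbitrary channels between standard Borel spaces. After $t$ renormalization passes the error is $O(\delta^t)$ for an explicit $\delta<1$. Theorem 2 of \cite{AA} is the case $\delta=0$. Corollary \ref{cor:entropy} covers Shannon and differential entropy.
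\item Theorem \ref{thm:dichotomy} classifies the families of channels on finite alphabets for which the minimizer has a closed form for all coefficients: they are exactly the laminar families. Any other family admits a closed form for at most $16N^2$ values of $\sigma_1$, where $N$ is the number of output symbols of $K_2,\dots,K_d$. The limit in Theorem \ref{thm:general} is therefore necessary.
\item Theorem \ref{thm:gauss} extends the Gaussian closure property \cite[Theorem 3]{AA} from decimation to all linear scales with Gaussian noise.
\item Section \ref{sec:nn} shows that decimation is the only way of regularizing subsets of layers that always has a closed form, and gives the exact generalization error of the optimal posterior for any scales.
\end{enumerate}

\subsection{Further relations with prior work}

\paragraph{Multiscale measures.} The decimation case was first solved in \cite{AAjmlr}. The closest later works are by Asadi \cite{asadi25}, who proves a hierarchical Gibbs variational identity and computes parameter flows, and by Camilli, Contucci and Mingione \cite{CCM}, who allow any positive weights on the conditional entropies of a finite product space and give a large deviation interpretation. All of these use a nested deterministic chain. Identity \eqref{eq:pyth} below extends the identity of \cite{asadi25} to arbitrary channels. The weights of \cite{CCM} allow some $\sigma_i$ to be negative, a direction we do not pursue.

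\paragraph{Discrete choice.} Weighted sums of entropies of overlapping partitions of a finite set appear in the demand models of Fosgerau, de Palma and Monardo \cite{FdP,FMdP}, who prove that the optimality conditions can be inverted. The tree formula in Theorem \ref{thm:dichotomy}(a) is the classical nested logit formula \cite{mcfadden}. The new part of that theorem is the converse (b), of which we know no earlier proof, even for two crossing partitions.

\paragraph{Mirror descent.} Our iteration is a Bregman gradient method whose inner step is the procedure of \cite{AA}. Its simplest instance is of Arimoto--Blahut type \cite{arimoto,blahut}. The contraction argument is the one used under relative smoothness and relative strong convexity \cite{LFN,AKL,HSF}. What we add is the multiscale inner step, and a proof that needs no integrability beyond the existence of the Gibbs distribution.

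\paragraph{Closed forms.} For graphical models, rational maximum likelihood estimates characterize decomposability \cite{GMS}. Our classification is similar in spirit, but our equations are transcendental in general. We use Arnold's commutator proof of Abel's theorem \cite{alekseev}, which Khovanskii extended to quadratures \cite{khovanskii}. The use of primitive solvable groups to study inverse functions goes back to Ritt \cite{ritt}. We prove the versions we need in the Appendix.

\section{Multiscale entropies}

All alphabets are standard Borel spaces. We write $P\sim Q$ for mutual absolute continuity, and $K\phi(w)\triangleq\int\phi(y)K(\dd y|w)$ for a channel (Markov kernel) $K$.

\begin{definition}[Multiscale entropy]
A family of scales on $\W$ is a list of channels $K_i$ from $\W$ to $\mathcal Y_i$, $1\le i\le d$, with $K_1$ the identity. The output of $K_i$ on input $W$ is denoted by $Y_i$. For positive $\sigma_1,\dots,\sigma_d$ with sum $s$, let
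\[
\Ds(P\|Q)\triangleq\sum_{i=1}^d\sigma_iD(PK_i\|QK_i),\qquad H_\sigma(P)\triangleq\sum_{i=1}^d\sigma_iH(PK_i).
\]
Here $H(PK_i)$ is the Shannon or differential entropy, according as $\mathcal Y_i$ carries counting or Lebesgue measure $\nu_i$.
\end{definition}

\begin{example}
A continuum of noise levels is a single scale. Let $Y_2=(\tau,W+\sqrt\tau\,\Xi)$, where $\Xi$ is standard Gaussian, $\tau$ has law $\pi$, and $W,\Xi,\tau$ are independent. Then $D(PK_2\|QK_2)=\int D(P*N(0,tI)\|Q*N(0,tI))\,\pi(\dd t)$.
\end{example}

The next definition measures how far a family is from the setting of \cite{AA}.

\begin{definition}[Skeleton]
Let $V_1=W$ and $V_{k+1}=T_k(V_k)$ for $1\le k\le r$, where the $T_k$ are measurable maps and $V_{r+1}$ is constant. A skeleton is such a chain together with a level $k(i)\le r$ for each scale, such that $k(1)=1$ and $Y_i$ is obtained by passing $V_{k(i)}$ through a channel. Scale $i$ is \emph{exact} if $Y_i=V_{k(i)}$. The temperatures and the \emph{defect} of the skeleton are
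\[
\theta_k\triangleq\sum_{i:\,k(i)\le k}\sigma_i,\qquad
\delta\triangleq\max_{1\le k\le r}\ \frac1{\theta_k}\sum_{\substack{i:\,k(i)\le k\\ i\text{ not exact}}}\sigma_i .
\]
\end{definition}

Every family has the trivial skeleton $r=1$, and every skeleton has $\delta\le1-\sigma_1/s<1$. A nested deterministic family is its own skeleton, with $\delta=0$. If we add to it a noisy view of its coarsest scale, with coefficient $\sigma_d$, then $\delta=\sigma_d/s$ however small $\sigma_1$ is.

\begin{definition}[Laminar family]
Let all alphabets be finite. The \emph{columns} of a family are the nonzero vectors $a=(\sigma_iK_i(y|w))_{w\in\W}$, one for each pair $(i,y)$. The family is \emph{laminar} if every column is constant on its support, and any two supports are nested or disjoint.
\end{definition}

\begin{example}
Laminarity does not depend on $\sigma$. Nested deterministic families are laminar, and they remain so if each coarse output is erased with a fixed probability. A binary symmetric channel with crossover probability in $(0,\frac12)$ violates the first condition. The two marginals of a pair of bits violate the second.
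\end{example}

\section{Maximum multiscale entropy}\label{sec:main}

\subsection{Multiscale relative entropy minimization}

Let $f:\W\to\R$ be measurable, and assume that the microscopic Gibbs distribution $G$ exists:
\begin{equation}\label{eq:Z}
Z\triangleq\E_Q\big[e^{-f/\sigma_1}\big]<\infty,\qquad \frac{\dd G}{\dd Q}\triangleq\frac{e^{-f/\sigma_1}}Z .
\end{equation}
To avoid expressions of the form $\infty-\infty$, we read \eqref{eq:F} as
\begin{equation}\label{eq:F2}
F(P)=\sigma_1D(P\|G)+\sum_{i=2}^d\sigma_iD(PK_i\|QK_i)-\sigma_1\log Z .
\end{equation}
The two expressions agree whenever $f$ is $P$-integrable.

Fix a skeleton. Algorithm \ref{alg:pass} maps a distribution $R\sim Q$ to a new distribution $R^+$. It uses the likelihood ratios
\[
\rho_i\triangleq\frac{\dd (RK_i)}{\dd (QK_i)},\qquad \bar\rho_k\triangleq\frac{\dd R_{V_k}}{\dd Q_{V_k}}(V_k).
\]

\begin{algorithm}[h]
\caption{Corrected renormalization pass}\label{alg:pass}
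\begin{algorithmic}[1]
\State $g_1\gets f+\sum_{i}\sigma_i\big(K_i\log\rho_i-\log\bar\rho_{k(i)}\big)$ \Comment{Correction}
\For{$k=1$ \textbf{to} $r$}
\State $g_{k+1}\gets-\theta_k\log\E_Q\big[e^{-g_k/\theta_k}\,\big|\,V_{k+1}\big]$ \Comment{Coarse-graining and renormalization}
\EndFor
\State \textbf{return} $R^+$, where $\dd R^+/\dd Q=\prod_{k=1}^re^{(g_{k+1}-g_k)/\theta_k}$ \Comment{Refinement}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
For every family of scales and every energy satisfying \eqref{eq:Z}, the following hold.
\begin{enumerate}[(a)]
\item $F$ has a unique minimizer $\Ps$. Moreover $\Ps\sim Q$, and for every $P$,
\begin{equation}\label{eq:pyth}
F(P)=F(\Ps)+\Ds(P\|\Ps).
\end{equation}
\item For every skeleton, Algorithm \ref{alg:pass} is well defined and $\Ps$ is its only fixed point. The iterates $P_0=G$, $P_{t+1}=P_t^+$ satisfy
\begin{equation}\label{eq:rate}
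F(P_t)-F(\Ps)+\Ds(\Ps\|P_t)\le\delta^t\,s\,D(\Ps\|G),\qquad t\ge1 .
\end{equation}
Here $D(\Ps\|G)$ is finite and at most $(\sup f-\inf f)/\sigma_1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:general}. Exact scales contribute nothing to line 1. For a nested deterministic family we thus have $g_1=f$, and the distributions proportional to $e^{-g_k/\theta_k}Q_{V_k}$ are the intermediate distributions of \cite[Algorithm 2]{AA}. In that case \eqref{eq:rate} says that $P_1=\Ps$, which is \cite[Theorem 2]{AA}.

\subsection{Multiscale Shannon and differential entropy maximization}

A change of energy turns entropy maximization into the preceding problem.

\begin{corollary}\label{cor:entropy}
Suppose that $Q\sim\nu_1$, that each $QK_i$ has a density $q_i$ with respect to $\nu_i$, and that $\sum_i\sigma_iK_i|\log q_i|\le f/2+C$ for a constant $C$. Then $H_\sigma(P)-\E_P[f]$ has a unique maximizer among the $P\ll\nu_1$ with $\E_P[f]<\infty$. It is the distribution $\Ps$ of Theorem \ref{thm:general} for the energy $\tilde f=f+\sum_i\sigma_iK_i\log q_i$.
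\end{corollary}

On finite alphabets the hypothesis holds for every $f$ with $Q$ uniform, and $\tilde f$ is a fixed translate of $f$. The classification below therefore applies to Shannon entropy as well.

\subsection{When a closed form exists}

In this subsection all alphabets are finite, $\W=\{1,\dots,n\}$, and $Q$ has full support. We regard $\Ps$ and $\min F$ as functions of $f\in\R^n$.

\begin{definition}[Closed form]\label{def:closed}
A \emph{formula} is a finite list of holomorphic functions on a ball in $\CC^n$, each of which is one of the following:
\begin{enumerate}[(i)]
\item a constant or a coordinate;
\item the sum, product or quotient (with nonvanishing denominator) of two earlier members;
\item the exponential or a partial derivative of an earlier member;
\item a function whose first partial derivatives are all earlier members.
\end{enumerate}
A map on $\R^n$ \emph{has a closed form} if, on some nonempty open set, its components agree with members of a formula.
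\end{definition}

This is Liouville's class of functions representable by quadratures. It contains logarithms, and hence radicals and all real powers. As in Abel's theorem, solving a general polynomial equation is not an allowed step. The length and the constants of the formula may depend arbitrarily on the channels, the prior and the coefficients.

For a laminar family, the supports of the columns together with $\W$ form a tree under inclusion, whose leaves are the singletons. Let $c_B$ be the sum of the constant values of the columns with support $B$. For an internal node $B$, put $\theta_B\triangleq s-\sum_{A\supseteq B}c_A\ge\sigma_1$. Starting from $g_{\{w\}}=f(w)$ and moving towards the root, define
\begin{equation}\label{eq:tree}
g_B\triangleq-\theta_B\log\sum_{C\text{ child of }B}Q(C|B)\,e^{-g_C/\theta_B}.
\end{equation}

\begin{theorem}\label{thm:dichotomy}
Fix a family of scales on finite alphabets and $\sigma_2,\dots,\sigma_d>0$. Let $N=\sum_{i\ge2}|\mathcal Y_i|$.
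\begin{enumerate}[(a)]
\item If the family is laminar, then $\Ps$ has a closed form for every $\sigma_1>0$. Namely, $\min F=g_{\W}$, and $\Ps(C|B)=Q(C|B)e^{(g_B-g_C)/\theta_B}$ for each child $C$ of each node $B$.
\item If the family is not laminar, there is a set $\mathcal E$ of at most $16N^2$ numbers such that, for every positive $\sigma_1\notin\mathcal E$ and every $Q$, neither $f\mapsto\Ps$ nor $f\mapsto\min F$ has a closed form.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:dichotomy}. Its outline is as follows. A failure of laminarity is visible on two or three states. Letting the optimality equations degenerate isolates those states and leaves one equation in one complex variable. The monodromy of that equation is generated by permutations with small supports, and this prevents it from being solvable.

Each iterate $P_t$ of Theorem \ref{thm:general} has a closed form. So in case (b), no fixed number of passes is exact on any open set of energies. The next example shows that an exceptional set is needed. We bound its size but do not determine it exactly.

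\begin{example}
Let $n=d=2$ and $\sigma_2=1$, let $Q$ be uniform, and let $K_2(\cdot|1)=(1,0)$ and $K_2(\cdot|2)=(\frac12,\frac12)$. Then $x=\Ps(1)/\Ps(2)$ solves
\[
x^{2\sigma_1}(2x+1)=3e^{2(f(2)-f(1))}.
\]
The family is not laminar, yet for $\sigma_1\in\{\frac12,1,\frac32\}$ this equation has degree at most four.
\end{example}

\section{Maximum multiscale entropy and multivariate Gaussians}\label{sec:gauss}

Let $\W=\R^n$. For $i\ge2$ let $Y_i=A_iW+\Xi_i$, where $\Xi_i$ has law $N(0,\Gamma_i)$ and is independent of $W$. We allow $\Gamma_i$ to be singular, and discard redundant outputs so that $A_iA_i^T+\Gamma_i\succ0$. Put
\[
\Psi(\Sigma)\triangleq\sum_{i=2}^d\sigma_iA_i^T(A_i\Sigma A_i^T+\Gamma_i)^{-1}A_i .
\]

\begin{theorem}\label{thm:gauss}
Let $Q=N(\mu_Q,\Sigma_Q)$ and $G=N(\mu_G,\Sigma_G)$ be nondegenerate, and let $M=\sigma_1\Sigma_G^{-1}+\Psi(\Sigma_Q)$. Then $\Ps=N(\mu,\Sigma)$, where
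\[
\mu=M^{-1}\big(\sigma_1\Sigma_G^{-1}\mu_G+\Psi(\Sigma_Q)\mu_Q\big)
\]
and $\Sigma$ is the unique positive definite solution of $\sigma_1\Sigma^{-1}+\Psi(\Sigma)=M$.
\end{theorem}

The reason is that the correction in Algorithm \ref{alg:pass} is quadratic when $R$ is Gaussian, so that all iterates are Gaussian. Details are in Appendix \ref{app:gauss}.

\section{Multiscale entropic regularization of neural networks}\label{sec:nn}

Let $W=(W_1,\dots,W_l)$ be the layers of a network with quantized weights, each layer taking finitely many values and at least two. Let $Q$ have full support. Decimation regularizes the marginals of the initial segments of layers. One could equally regularize other subsets $I_1=\{1,\dots,l\},I_2,\dots,I_d$, by taking $Y_i=(W_j)_{j\in I_i}$.

\begin{corollary}\label{cor:layers}
For these scales, $f\mapsto\Ps$ has a closed form for all coefficients if and only if $I_1,\dots,I_d$ are totally ordered by inclusion.
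\end{corollary}

Up to reordering and grouping the layers, this singles out decimation. The posterior can nevertheless be analyzed without a formula. Let $S$ be an i.i.d.\ training set, and let $L_S$ and $L_\mu$ be the empirical and population risks of a bounded loss. Draw $W$ from the minimizer $\Ps_{W|S}$ of \eqref{eq:F} with $f=L_S$.

\begin{corollary}\label{cor:gen}
For every family of scales,
\[
\E[L_\mu(W)-L_S(W)]=\sum_{i=1}^d\sigma_i\Big(D(P_{SY_i}\|P_SP_{Y_i})+D(P_SP_{Y_i}\|P_{SY_i})\Big).
\]
\end{corollary}

The case $d=1$ is due to Aminian et al.\ \cite{aminian}. Both corollaries are proved in Appendix \ref{app:nn}.

\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Arbitrary scales}\label{app:general}

Fix a skeleton, and let $\Db(P\|R)\triangleq\sum_i\sigma_iD(P_{V_{k(i)}}\|R_{V_{k(i)}})$. We need three lemmas.

\begin{lemma}\label{lem:compare}
$(1-\delta)\Db(P\|R)\le\Ds(P\|R)\le\Db(P\|R)\le sD(P\|R)$.
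\end{lemma}
\begin{proof}
The last two inequalities are data processing. Let $C_k=D(P_{V_k|V_{k+1}}\|R_{V_k|V_{k+1}}|P_{V_{k+1}})$. The chain rule gives $D(P_{V_j}\|R_{V_j})=\sum_{k\ge j}C_k$, so $\Db=\sum_k\theta_kC_k$. In the same way, the exact scales alone contribute at least $\sum_k(1-\delta)\theta_kC_k$ to $\Ds$.
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $A_m$ be increasing sets with $P(A_m)\to1$, and let $P^m=P(\cdot|A_m)$. For any channel $K$ and any distribution $\nu\gg PK$, we have $D(P^mK\|\nu)\to D(PK\|\nu)$.
\end{lemma}
\begin{proof}
The functions $\phi_m=P(A_m)\,\dd(P^mK)/\dd\nu$ increase to $\phi=\dd(PK)/\dd\nu$. The positive part of $x\log x$ is nondecreasing and its negative part is bounded. Hence $\int\phi_m\log\phi_m\,\dd\nu\to\int\phi\log\phi\,\dd\nu$, and the claim follows since $P(A_m)\to1$.
\end{proof}

\begin{lemma}[One pass]\label{lem:pass}
Let $R\sim Q$. The functions $g_k$ are finite $Q$-almost everywhere, and $R^+$ is a distribution with $R^+\sim Q$. The constant $c=g_{r+1}$ satisfies $F(R^+)\le c$ and, for every $P$,
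\begin{equation}\label{eq:pass}
F(P)+\Db(P\|R)=c+\Db(P\|R^+)+\Ds(P\|R).
\end{equation}
If $R^+=R$, then $F(P)=c+\Ds(P\|R)$ for every $P$.
\end{lemma}
\begin{proof}
We have $\E_Q[K_i\rho_i]=\E_R[K_i(1/\rho_i)]=1$ and $|\log x|\le x+1/x$. Since $R\sim Q$, it follows that $K_i|\log\rho_i|$ is finite almost everywhere, and so is $g_1$.

Put $h_1=e^{-f/\sigma_1}$, and $h_i=\bar\rho_{k(i)}\exp(-K_i\log\rho_i)$ for $i\ge2$. Then $h_i$ is a function of $V_{k(i)}$ and $e^{-g_1}=\prod_ih_i^{\sigma_i}$. Also $\E_Q[h_1]=Z$, and Jensen's inequality gives $\E_Q[h_i]\le\E_R[K_i(1/\rho_i)]=1$ for $i\ge2$. We claim that
\begin{equation}\label{eq:holder}
0<e^{-g_k}\le\prod_{i}\E_Q[h_i|V_k]^{\sigma_i},\qquad 1\le k\le r+1 .
\end{equation}
This holds for $k=1$. To pass to $k+1$, raise \eqref{eq:holder} to the power $1/\theta_k$ and condition on $V_{k+1}$. The factors with $k(i)>k$ are functions of $V_{k+1}$. The exponents $\sigma_i/\theta_k$ of the other factors sum to one, so the conditional H\"older inequality applies to them. This proves \eqref{eq:holder}, and all $g_k$ are finite.

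The factor $\phi_k=e^{(g_{k+1}-g_k)/\theta_k}$ is a positive function of $V_k$ with $\E_Q[\phi_k|V_{k+1}]=1$. Hence $R^+$ is a distribution equivalent to $Q$, and $\dd R^+_{V_j}/\dd Q_{V_j}=\prod_{k\ge j}\phi_k$. Therefore
\begin{equation}\label{eq:telescope}
\sum_i\sigma_i\log\frac{\dd R^+_{V_{k(i)}}}{\dd Q_{V_{k(i)}}}=\sum_{k=1}^r\theta_k\log\phi_k=c-g_1 .
\end{equation}

Call $P\ll Q$ \emph{tame} if $\dd P/\dd Q$, $f$, and all of the functions $g_k$, $\log\bar\rho_k$ and $K_i|\log\rho_i|$ are bounded on a set of full $P$-measure. For tame $P$ every term below is finite, and
\begin{align*}
F(P)-\Ds(P\|R)+\Db(P\|R)&=\E_P\Big[f+\sum_i\sigma_iK_i\log\rho_i\Big]+\Db(P\|R)\\
&=\E_P[g_1]+\Db(P\|Q)\\
&=c+\Db(P\|R^+),
\end{align*}
where the last step uses \eqref{eq:telescope}. For tame $P$ this gives three statements: identity \eqref{eq:pass}; the bound $F(P)\le c+\Db(P\|R^+)$, by Lemma \ref{lem:compare}; and $F(P)=c+\Ds(P\|R)$ when $R^+=R$.

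By \eqref{eq:F2}, each side of each statement is a constant plus a positive combination of relative entropies. Any $P\ll Q$ becomes tame when conditioned on the set where the listed functions are at most $m$ in absolute value. Lemma \ref{lem:trunc} thus extends the statements to all $P\ll Q$. If $P\not\ll Q$, both sides are infinite. Taking $P=R^+$ in the second statement gives $F(R^+)\le c$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
By \eqref{eq:F2}, $F$ is bounded below, convex, and lower semicontinuous in total variation. It is finite at $Q(\cdot|A)$ whenever $Q(A)>0$ and $f$ is bounded on $A$. On a sublevel set $D(P\|G)$ is bounded, so the densities $\dd P/\dd G$ are uniformly integrable. Sublevel sets are convex and closed in $L^1(G)$, hence weakly compact by the Dunford--Pettis theorem. So a minimizer $\Ps$ exists, and $D(\Ps\|G)<\infty$. For bounded $f$, the inequality $F(\Ps)\le F(Q)$ gives $D(\Ps\|G)\le D(Q\|G)\le(\sup f-\inf f)/\sigma_1$.

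Suppose that $\Ps(A)=0<Q(A)$. We may assume that $f$ is bounded on $A$. Let $P'=Q(\cdot|A)$ and $P^\epsilon=(1-\epsilon)\Ps+\epsilon P'$. Since $\Ps$ and $P'$ are mutually singular,
\[
D(P^\epsilon\|G)\le(1-\epsilon)D(\Ps\|G)+\epsilon D(P'\|G)+\epsilon\log\epsilon .
\]
The other terms of $F$ are convex, so $F(P^\epsilon)\le F(\Ps)+O(\epsilon)+\sigma_1\epsilon\log\epsilon$. This contradicts minimality for small $\epsilon$. Thus $\Ps\sim Q$.

Apply Lemma \ref{lem:pass} with $P=R=\Ps$. It gives $F(\Ps)=c+\Db(\Ps\|R^+)$ and $c\ge F(R^+)\ge F(\Ps)$. Hence $c=F(\Ps)$ and $R^+=\Ps$. The last assertion of the lemma now gives \eqref{eq:pyth}, and with it uniqueness. The same assertion shows that any fixed point minimizes $F$.

Finally let $e_t=\Db(\Ps\|P_t)$, so that $e_0\le sD(\Ps\|G)<\infty$. Lemma \ref{lem:pass} with $P=\Ps$ and $R=P_t$, together with Lemma \ref{lem:compare}, gives
\[
F(\Ps)+e_t\ge F(P_{t+1})+e_{t+1}+(1-\delta)e_t .
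\]
By induction all $e_t$ are finite and $F(P_{t+1})-F(\Ps)+e_{t+1}\le\delta e_t\le\delta^{t+1}e_0$. Since $\Ds\le\Db$, this proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:entropy}]
The hypothesis gives $f\ge-2C$ and $f/2-C\le\tilde f\le3f/2+C$. In particular $\tilde f$ satisfies \eqref{eq:Z}. For $P$ in the stated class, $-H(PK_i)=D(PK_i\|QK_i)+\E_P[K_i\log q_i]$. Hence
\[
\E_P[f]-H_\sigma(P)=\E_P[\tilde f]+\Ds(P\|Q).
\]
It remains to see that $\Ps$ lies in the class. With $G$ and $Z$ defined from $\tilde f$, the Donsker--Varadhan inequality gives $\E_{\Ps}[\tilde f]/\sigma_1\le D(\Ps\|G)-\log Z<\infty$. So $\E_{\Ps}[f]<\infty$.
\end{proof}

\subsection{Closed forms}\label{app:dichotomy}

We first set up an obstruction to closed forms that survives passage to a limit.

A \emph{frame} is a closed holomorphic $\CC^n$-valued one-form $\omega=J(p)\,\dd p$ on an open set $\Omega\subset\CC^n$, with $J(p)$ invertible throughout $\Omega$. A \emph{path} is a piecewise $C^1$ curve in $\CC^n$ that starts at $0$. Paths are concatenated after translation. A \emph{lift} of a path $\gamma$ is a curve $p(t)$ in $\Omega$ with $J(p)\dot p=\dot\gamma$. This is an ordinary differential equation, so a lift is determined by its starting point. If a lift exists, it persists and varies continuously under small changes of that point and small locally uniform changes of $J$.

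Let $\mathcal C_0$ be the set of closed paths, and $\mathcal C_{k+1}=\{\alpha\beta\alpha^{-1}\beta^{-1}:\alpha,\beta\in\mathcal C_k\}$. By induction $\mathcal C_{k+1}\subset\mathcal C_k$. We call $\omega$ \emph{wild} if, for every $k$, some path in $\mathcal C_k$ has a lift that is not closed. The first lemma is a form of the Arnold--Khovanskii argument.

\begin{lemma}\label{lem:arnold}
Let $\omega$ be a frame on a connected set $\Omega$. Suppose that a map $p:U\to\Omega$ on a ball $U$ satisfies $J(p(z))p'(z)=I$, and that its components are members of a formula. Then $\omega$ is not wild.
\end{lemma}
\begin{proof}
Let the formula be $\phi_1,\dots,\phi_k$.

\emph{Claim 1. For each path $\gamma$ and almost every $z\in U$, all $\phi_j$ continue analytically along $z+\gamma$.} Let $U_j$ be the open set of those $z$ for which $\phi_1,\dots,\phi_j$ continue, and assume that it has full measure. Only a division can obstruct the continuation of $\phi_{j+1}$. For $z$ near a given point of $U_j$, the denominator is continued by a fixed finite chain of holomorphic functions on balls, none identically zero. Their zero sets form a countable union $\mathcal Z$ of manifolds of real dimension at most $2n-2$. The obstructed points $z$ lie in $\mathcal Z-\gamma([0,1])$, which is a null set. Countably many such neighborhoods cover $U_j$, so $U_{j+1}$ has full measure.

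\emph{Claim 2. For each path $\beta$, each $\gamma\in\mathcal C_j$ and almost every $z$, the continuations of $\phi_1,\dots,\phi_j$ along $z+\beta$ and along $z+\beta\gamma$ end in the same germs.} Assume this for $j$, and let $\gamma\in\mathcal C_{j+1}$ be the commutator of $\alpha_1,\alpha_2\in\mathcal C_j$. If $\phi_{j+1}$ is of type (i), (ii) or (iii) in Definition \ref{def:closed}, its germ is determined by the earlier ones and we are done. If it is of type (iv), the germs of its partial derivatives at the end of $z+\beta$ return to themselves along $\alpha_1$ and along $\alpha_2$. Each of these loops therefore adds a constant to $\phi_{j+1}$, and their commutator adds zero.

Now suppose that $\gamma\in\mathcal C_k$ has a lift from $p_1\in\Omega$ that is not closed. Fix $z_0\in U$ and join $p(z_0)$ to $p_1$ by a polygonal curve in $\Omega$. That curve is a lift of a path $\beta$. For all $z$ near $z_0$, the paths $\beta$ and $\beta\gamma$ lift from $p(z)$, and the two lifts have different endpoints. Along a lift, the local inverses of a primitive of $\omega$ give the analytic continuation of $p$. This contradicts Claim 2.
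\end{proof}

\begin{lemma}\label{lem:stable}
\begin{enumerate}[(a)]
\item Let $\omega$ be wild on $\Omega$, let $\chi$ be a closed holomorphic scalar one-form on $\Omega$, and let $c\ne0$. Then $(\omega,\ c\,\dd y/y+\chi)$ is wild on $\Omega\times(\CC\setminus\{0\})$.
\item Let each $\omega_\epsilon$ be obtained from a frame $\omega$ by restriction, an injective holomorphic change of variables, and multiplication by a constant invertible matrix. Suppose that, as $\epsilon\to0$, the $\omega_\epsilon$ converge to a wild frame, uniformly on each compact subset of its domain. Then $\omega$ is wild. (The family $\omega_\epsilon$ may be constant.)
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $x(t)$ lifts $\gamma$, then $\big(x(t),\exp(-c^{-1}\int_{x[0,t]}\chi)\big)$ lifts $(\gamma,0)$.

(b) Fix $k$, and take a lift, for the limit frame, of a path in $\mathcal C_k$ that is not closed. For small $\epsilon$ the same path has a lift for $\omega_\epsilon$ that is not closed. Linear maps preserve $\mathcal C_k$, and injective maps keep distinct endpoints distinct.
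\end{proof}

The next lemma is a consequence of Galois' description of primitive solvable groups.

\begin{lemma}\label{lem:group}
Let a solvable group act transitively on a finite set with at least two points. Then every generating set contains an element that moves at least half of the points.
\end{lemma}
\begin{proof}
Take a system of maximal proper blocks, possibly singletons. The group induced on the blocks is primitive and solvable. A minimal normal subgroup $V$ of it is abelian and transitive, hence regular. If a nonidentity element fixes a block, use that block as origin to identify the blocks with $V$. The element then acts as a nontrivial automorphism of $V$, whose fixed points form a proper subgroup. So every nonidentity element moves at least half of the blocks. Some generator acts nontrivially on the blocks, and all blocks have the same size.
\end{proof}

We can now produce wild frames in one variable.

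\begin{lemma}\label{lem:onevar}
Let $\xi$ be a rational one-form on the Riemann sphere with $m\ge3$ poles, all simple, with real residues $\lambda_1,\dots,\lambda_m$. Suppose that $|\lambda_1/\lambda_2|$ is not a ratio of two integers in $\{1,\dots,4(m-2)\}$. Then $\xi$ is wild on the complement of any finite set $\Delta$ that contains $\infty$ and the zeros and poles of $\xi$.
\end{lemma}
\begin{proof}
Let $X_0$ be the sphere without the poles. The form $\xi$ has $m-2$ zeros in $X_0$, counted with multiplicity, and its period group is $\Gamma=2\pi\mathrm i\sum_j\mathbb Z\lambda_j$. Let $X\to X_0$ be the connected covering with deck group $\Gamma$ on which $\xi=\dd v$ for a holomorphic $v:X\to\CC$. A deck transformation adds the corresponding period to $v$. Thus
\begin{equation}\label{eq:inject}
\text{distinct points in a fiber of $v$ have distinct projections to $X_0$.}
\end{equation}
The poles are at infinite distance in the length metric $|\xi|$. So $X_0$ and $X$ are complete, locally compact length spaces, and their bounded subsets are relatively compact.

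Let $\Lambda$ be the countable set of values taken by $v$ above $\Delta\cap X_0$. It contains all critical values. By completeness, every piecewise $C^1$ curve in $\CC\setminus\Lambda$ lifts through $v$ from any point above its origin. In particular all fibers over $\CC\setminus\Lambda$ have the same cardinality. Choose $b\in\CC\setminus\Lambda$ on no line through two points of $\Lambda$, and let $\Phi=v^{-1}(b)$.

\emph{Step 1: $|\Phi|>4(m-2)$.} Near the $j$th pole choose a coordinate $t$ with $\xi=\lambda_j\,\dd t/t$. The preimage in $X$ of a small circle $|t|=\epsilon$ has $n_j=[\Gamma:2\pi\mathrm i\lambda_j\mathbb Z]$ components. Since the periods are imaginary, $v$ maps all of them onto the same vertical line. Hence $|\Phi|\ge n_j$. If $n_1$ and $n_2$ are finite, then $\Gamma$ is cyclic and $|\lambda_1/\lambda_2|=n_1/n_2$. By hypothesis, one of $n_1,n_2$ exceeds $4(m-2)$.

\emph{Step 2: local permutations.} For $c\in\Lambda$ define a permutation $\tau_c$ of $\Phi$ as follows. Lift the segment $[b,c]$ from $x\in\Phi$. Just before its endpoint $x'$, follow the lift of one small positive turn around $c$, and then lift the segment back to $b$. This returns to $x$ unless $x'$ is a critical point. A zero of order $e$ is the endpoint of $e+1\le2e$ lifts of the segment. By \eqref{eq:inject}, $\tau_c$ therefore moves at most $2(m-2)$ points. On any given finite subset of $\Phi$, the map $\tau_c$ is induced by a single loop in $\CC\setminus\Lambda$: take the turn along a sufficiently small circle that avoids the countable set $\Lambda$.

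\emph{Step 3: the $\tau_c$ generate a transitive group.} For $x\in X$, lift the segment $[v(x),b]$ from $x$ and call its endpoint $\pi(x)\in\Phi$. This is well defined unless the lift meets a critical point $x'$. In that case $x$ lies on a \emph{slit}, by which we mean a lift from $x'$ of the ray that starts at $v(x')$ and points away from $b$. The distance from $x$ to $x'$ is then at most $|v(x)-b|$. Bounded sets contain finitely many critical points, so the slits form a locally finite family. By the choice of $b$, two slits can meet only at a common origin. Off the slits $\pi$ is locally constant. Lifts starting on the two sides of a slit pass its origin $x'$ on opposite sides, so their endpoints differ by $\tau_{v(x')}^{\pm1}$. Any two points of $\Phi$ can be joined in $X$ by a curve that avoids the critical points and crosses slits finitely often. Since $\pi$ is the identity on $\Phi$, transitivity follows.

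\emph{Step 4: conclusion.} By Steps 1 and 3, finitely many $\tau_c$ generate a group with an orbit $O$ of more than $4(m-2)$ points. The orbit is finite because the generators have finite supports. Each generator moves fewer than half of the points of $O$. By Lemma \ref{lem:group}, the group induced on $O$ is not solvable. Its $k$th derived subgroup is generated by the $k$-fold iterated commutators formed as in the definition of $\mathcal C_k$, so one of these acts nontrivially. By Step 2, every element of the group is induced on $O$ by a loop at $b$ in $\CC\setminus\Lambda$. Hence, for some $\gamma\in\mathcal C_k$, the loop $b+\gamma$ avoids $\Lambda$ and has a lift to $X$ that is not closed. Its projection to $X_0$ avoids $\Delta$, and is not closed by \eqref{eq:inject}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:dichotomy}]
We use throughout that the columns sum to the vector $(s,\dots,s)$.

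(a) Let $R$ be the distribution with the stated conditional probabilities. Fix $w$, and let $\{w\}=B_0\subset\dots\subset B_h=\W$ be the nodes containing $w$. Then $\theta_{B_j}=c_{B_0}+\dots+c_{B_{j-1}}$, so
\[
\sum_{j=0}^hc_{B_j}\log\frac{R(B_j)}{Q(B_j)}=\sum_{j=1}^h\theta_{B_j}\log\frac{R(B_{j-1}|B_j)}{Q(B_{j-1}|B_j)}=g_\W-f(w).
\]
Since $\Ds(P\|Q)=\sum_Bc_BP(B)\log(P(B)/Q(B))$, the mean of the left side under $P$ is $\Ds(P\|Q)-\Ds(P\|R)$. Thus $F(P)=g_\W+\Ds(P\|R)$, which proves (a).

\medskip
(b) \emph{Step 1: the frame.} With sums running over the columns, put
\[
u(p)=\sum_aa\log(a\cdot p),\qquad\omega=\dd u=J(p)\,\dd p,\qquad J(p)=\sum_a\frac{aa^T}{a\cdot p}.
\]
The identity scale makes $J$ positive definite on the positive orthant. The set $\Omega\subset\CC^n$ on which $\det J$ and all $a\cdot p$ are nonzero is therefore the complement of an algebraic hypersurface. It is connected, and $\omega$ is a frame on it.

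Since $\Ps$ has full support, its optimality condition is $u(\Ps)=z+\kappa(1,\dots,1)$, where $z=u(Q)-f$ and $\kappa=u_1(\Ps)-z_1$. As $u(tp)=u(p)+(s\log t)(1,\dots,1)$, the vector $p(z)=e^{-\kappa/s}\Ps$ satisfies $u(p(z))=z$. A closed form for $\Ps$ gives a formula for $p(z)$ on a small complex ball, on which this identity persists. A closed form for $\min F$ gives one for its gradient with respect to $f$, which is $\Ps$. By Lemma \ref{lem:arnold}, it suffices to prove that $\omega$ is wild. Note that $\omega$ does not depend on $Q$.

\emph{Step 2: removing states.} For $B\subset\W$, let $\omega^B$ be the frame built in the same way from the nonzero restrictions of the columns to $B$. We claim that $\omega$ is wild if $\omega^B$ is. By induction we may take $B=\{1,\dots,n-1\}$. Substitute $p=(x,\epsilon y)$, and let $a'$ denote the restriction of $a$ to $B$. As $\epsilon\to0$,
\[
\omega\longrightarrow\Big(\omega^B,\ \ c\,\frac{\dd y}y+\sum_{a:\,a'\ne0}a_n\,\dd\log(a'\cdot x)\Big),\qquad c=\sum_{a:\,a'=0}a_n\ge\sigma_1,
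\]
locally uniformly for $y\ne0$ and $x$ in the domain of $\omega^B$. The claim follows from Lemma \ref{lem:stable}.

\emph{Step 3: a column that is not constant on its support.} Suppose that a column $a^*$ has two different positive entries. By Step 2 we may assume that $n=2$ and that these entries are $a^*_1,a^*_2$. Substitute $p=y\,(x,1)$. Then
\[
\omega_1-\omega_2=\xi\triangleq\sum_a(a_1-a_2)\,\dd\log(a_1x+a_2),\qquad
\omega_2=s\,\frac{\dd y}y+\sum_aa_2\,\dd\log(a_1x+a_2).
\]
The residue of $\xi$ at $0$ is $\sum_{a:\,a_2=0}a_1=\sigma_1+\beta$, where $\beta\ge0$ does not depend on $\sigma_1$. The residue at $\infty$ is $-\sum_{a:\,a_1=0}a_2<0$. The residue $\lambda$ at $-a_2^*/a_1^*$ is the sum of $a_1-a_2$ over the columns proportional to $a^*$. These terms have a common sign, so $\lambda\ne0$, and $\lambda$ does not depend on $\sigma_1$. Every pole other than $0$ and $\infty$ comes from a column of some $K_i$ with $i\ge2$. So the number of poles satisfies $3\le m\le N+2$.

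By Lemmas \ref{lem:onevar} and \ref{lem:stable}, $\omega$ is wild unless $(\sigma_1+\beta)/|\lambda|$ is a ratio of two integers in $\{1,\dots,4N\}$. This excludes at most $16N^2$ values of $\sigma_1$.

\emph{Step 4: two supports that cross.} In the remaining case every column is constant on its support, and two supports are neither nested nor disjoint. Choose one state in their intersection and one in each difference. By Step 2 we may assume that these three states make up $\W$.

Let $c_w$ and $t_w$ be the total values of the columns with supports $\{w\}$ and $\W\setminus\{w\}$, respectively. At least two of the $t_w$ are positive, so we can number the states so that $t_3>0$ and $t_1+t_2>0$. Since the columns sum to a constant vector, $\rho\triangleq c_w-t_w$ does not depend on $w$. Neither $t_3$ nor $c_3-\sigma_1$ depends on $\sigma_1$. After excluding at most $16$ values of $\sigma_1$, we may therefore assume that $c_3/t_3$ is not a ratio of two integers in $\{1,2,3,4\}$. In particular $\rho\ne0$.

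Substitute $p=y\,(x_1,x_2,x_3)$ with $x_1+x_2+x_3=1$. Then
\[
\omega_w=\psi_w+s\,\frac{\dd y}y+\sum_{j=1}^3t_j\,\dd\log(1-x_j),\qquad
\psi_w\triangleq c_w\,\dd\log x_w-t_w\,\dd\log(1-x_w).
\]
By Lemma \ref{lem:stable}, it suffices to show that $(\psi_1-\psi_2,\psi_3-\psi_1)$ is wild on the set where it is a frame and no $x_w$ equals $0$ or $1$. Write $x_3=x$, $x_1=1/h$ and $x_2=1-x-1/h$. This gives
\begin{align*}
\psi_1&=-\rho\,\dd\log h-t_1\,\dd\log(1-h),\\
\psi_2&=-\rho\,\dd\log h+(\rho+t_2)\,\dd\log\big(1-h(1-x)\big)-t_2\,\dd\log(1+hx).
\end{align*}
For small $h$ it follows that $\psi_1-\psi_2=\dd\big(h\,\ell(x)+O(h^2)\big)$, where the remainder is holomorphic and
\[
\ell(x)\triangleq t_1+t_2+\rho(1-x).
\]
Now substitute $h=\epsilon\zeta/\ell(x)$. As $\epsilon\to0$, locally uniformly on the set where $\zeta\,x(1-x)\,\ell(x)\ne0$,
\[
\Big(\frac{\psi_1-\psi_2}\epsilon,\ \psi_3-\psi_1\Big)\longrightarrow\Big(\dd\zeta,\ \xi+\rho\,\frac{\dd\zeta}\zeta\Big),
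\]
where
\[
\xi\triangleq c_3\,\dd\log x-t_3\,\dd\log(1-x)-\rho\,\dd\log\ell(x).
\]
Since $\ell(0)=c_1+t_2>0$ and $\ell(1)=t_1+t_2>0$, the form $\xi$ has three distinct finite poles. Their residues $c_3$, $-t_3$ and $-\rho$ sum to zero, so there is no pole at $\infty$. By Lemma \ref{lem:onevar} with $m=3$, the form $\xi$ is wild. If $x(t)$ lifts $\gamma$ for $\xi$, then $x(t)$ together with $\zeta\equiv1$ lifts $(0,\gamma)$ for the limit frame. So the limit frame is wild, and Lemma \ref{lem:stable}(b) completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:gauss}}\label{app:gauss}

\begin{proof}[\bf Proof of Theorem \ref{thm:gauss}]
Use the trivial skeleton. As $Q$ and $G$ are Gaussian, $f$ agrees almost everywhere with a polynomial of degree at most two. If $R$ is a nondegenerate Gaussian, the same holds for each $\log\rho_i$, for each $K_i\log\rho_i$, and hence for $g_1$. By Lemma \ref{lem:pass}, $R^+\propto e^{-g_1/s}Q$ is a probability distribution, so it is a nondegenerate Gaussian. All $P_t$ are therefore Gaussian. By \eqref{eq:rate} and Pinsker's inequality they converge to $\Ps$ in total variation. Thus $\Ps$ is Gaussian, and it is nondegenerate because $\Ps\sim Q$.

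Up to an additive constant, $2F(N(\mu,\Sigma))$ equals
\begin{multline*}
\sigma_1(\mu-\mu_G)^T\Sigma_G^{-1}(\mu-\mu_G)+(\mu-\mu_Q)^T\Psi(\Sigma_Q)(\mu-\mu_Q)\\
+\operatorname{tr}(M\Sigma)-\sigma_1\log\det\Sigma-\sum_{i\ge2}\sigma_i\log\det(A_i\Sigma A_i^T+\Gamma_i).
\end{multline*}
This function is strictly convex on $\{\Sigma\succ0\}$ and attains its minimum at the parameters of $\Ps$. These parameters are its only stationary point. Setting the gradient to zero gives the stated equations.
\end{proof}

\section{Proofs for Section \ref{sec:nn}}\label{app:nn}

\begin{proof}[\bf Proof of Corollary \ref{cor:layers}]
If the sets are totally ordered, the family is laminar. If $I_i$ and $I_j$ are incomparable, fix $w^0\in\W$. The supports $\{w:w_{I_i}=w^0_{I_i}\}$ and $\{w:w_{I_j}=w^0_{I_j}\}$ both contain $w^0$, and neither contains the other. Now apply Theorem \ref{thm:dichotomy}.
\end{proof}

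\begin{proof}[\bf Proof of Corollary \ref{cor:gen}]
Let $S'$ be an independent copy of $S$. Apply \eqref{eq:pyth} with $f=L_S$ and $P=\Ps_{W|S'}$, and take expectations. The terms $\Ds(\Ps_{W|S}\|Q)$ and $\Ds(\Ps_{W|S'}\|Q)$ are bounded and have the same mean, so
\[
\E[L_\mu(W)-L_S(W)]=\sum_i\sigma_i\,\E\big[D(P_{Y_i|S'}\|P_{Y_i|S})\big].
\]
For any $\nu$ we have $\E[D(P_{Y_i|S'}\|\nu)]=D(P_{SY_i}\|P_SP_{Y_i})+D(P_{Y_i}\|\nu)$. Take $\nu=P_{Y_i|S}$ and average over $S$.
\end{proof}

\end{document}
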